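\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definitn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Car}{\mathcal{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A Carleson Measure Condition for Stabilizing Normal Linear Plants over Gauss--Markov MIMO Fading Channels of Every Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many transmit antennas a remote controller needs if a linear plant is to be stabilizable however fast or slowly the MIMO channel fades. The fading is Gauss--Markov and causally known, and stabilizable means that the average quadratic cost can be made finite. Consider unstable plants with a normal state matrix of norm at most $2$, no poles on the unit circle, and an input matrix with orthonormal rows. For these plants we prove that the answer is, up to absolute constant factors, the Carleson norm of the unstable poles. For real poles, this is comparable to the largest number of poles whose growth rates lie in one octave. The upper bound comes from an explicit linear controller, and the lower bound holds for all causal controllers. The answer can be much larger than the known answers for constant and for i.i.d.\ channels: an $S$-dimensional plant may need one antenna in both of these cases, and at least $S$ antennas over every sufficiently slow channel. With one antenna, a plant of the above kind with real poles $\lambda_0\ge\lambda_1>1$ is unstabilizable over every sufficiently slow channel whenever $\log\lambda_0/\log\lambda_1<5+2\sqrt2$, even if the system is almost surely controllable in each timeslot.
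\end{abstract}

\begin{IEEEkeywords}
Networked control, MIMO fading channels, Gauss--Markov fading, almost sure controllability, mean-square stabilization, Carleson measures.
\end{IEEEkeywords}

\section{Introduction}

When a controller reaches its actuator through a MIMO fading channel $H_k$, the input matrix $B$ of the plant is replaced by the random matrix $BH_k$. The number of transmit antennas is fixed when the hardware is built, whereas the speed of the fading depends on mobility and on the environment. It is therefore natural to ask for the number of antennas that is enough at every fading speed.

The two extreme speeds have been studied. If the channel is constant and $B$ has full row rank, the Popov--Belevitch--Hautus test shows that the number of antennas needed is the largest geometric multiplicity of an unstable pole \cite{wonham}. In \cite{chen}, the authors allow a designed transceiver and relate subchannel capacities to the cyclic decomposition of the plant. For i.i.d.\ channels, packet drops and multiplicative noise are treated in \cite{schenato} and \cite{elia}. In \cite{cai}, Cai and Lau formulate the average cost problem over i.i.d.\ Gaussian MIMO fading with channel state information (CSI). They organize its solvability around \emph{almost sure controllability}, that is, controllability of the frozen pair $(A,BH_k)$ with probability one. In \cite{arya}, Arya, Chiu and Ranade treat a symmetric plant with one uniformly random actuation direction. They find the threshold $\sum_i(1-\lambda_i^{-2})=1$, where the sum runs over the unstable poles. This shows that frozen controllability is not sufficient under i.i.d.\ fading, but leaves open whether it becomes sufficient under slow fading.

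Channels with memory have also been considered. Finite-state Markov channels lead to the coupled matrix inequalities of jump linear systems \cite{costa}. In \cite{minero} and \cite{su}, the authors study coded stabilization over time-varying scalar channels. In \cite{tang}, the authors consider Gauss--Markov fading and give sufficient conditions based on a quantized coupled Riccati equation. None of these works expresses the number of antennas in terms of the poles.

In this paper, we keep the plant, the cost and the one-slot channel law of \cite{cai}, omit random access, and let the channel be correlated in time. The frozen pairs then have the same law at every speed, and only the correlation changes. We call a plant \emph{normal} if $A$ is normal and $BB^T=I$, and we exclude poles on the unit circle throughout. The contributions are as follows.
\begin{itemize}
\item \textbf{Antenna Number for All Fading Speeds:} For unstable normal plants with $\|A\|\le2$, the number of antennas needed at the worst speed is comparable to the Carleson norm of the unstable poles. The constants are independent of the dimension.
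\item \textbf{A Controller for Every Speed:} We construct a linear controller that acts through the channel innovations and removes interference with a matrix inner function. It also covers non-normal plants whose unstable modes are semisimple and have independent input directions, at the price of a conditioning factor.
\item \textbf{Converses for Arbitrary Controllers:} For normal plants, a cluster of poles that is narrower than the Doppler spread needs a number of antennas at least proportional to its entropy per coherence time. A second converse, with small explicit constants, shows that slow fading does not recover the answer for a constant channel.
\end{itemize}

Carleson measures \cite{carleson} are a familiar tool for the admissibility and exact observability of infinite diagonal systems with fixed input or output operators \cite{ho}, \cite{jacob}. To our knowledge, they have not been connected with fading. The small-gain step in our sufficiency proof follows the idea of \cite{elia}. Our converses use a martingale duality analogous to that of mean-variance hedging \cite{schweizer}. No theorem of \cite{cai} is used.

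\textsl{Notation}: $(\cdot)^T$ and $(\cdot)^H$ are the transpose and the conjugate transpose. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\rho(\cdot)$ is the spectral radius. $\|\cdot\|_q$ is the $L^q$ norm under the standard Gaussian law. The imaginary unit is $\ii$, and logarithms are natural. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$.

\section{System Model}

In this section, we describe the plant and the channel, and then state the problem.

\subsection{Dynamic Plant Model}

\begin{assumption}\label{as:plant}
\emph{(Plant)} The state $x_k\in\mathbb R^S$ obeys $x_{k+1}=Ax_k+B\widetilde u_k+w_k$ with $x_0=0$ and $B\in\mathbb R^{S\times N_r}$. The noise $w_k$ is i.i.d.\ with zero mean and finite covariance. The matrix $A$ has no eigenvalue on the unit circle. It has $n\ge1$ eigenvalues $\lambda_i$ outside the circle, counted with multiplicity. They have left eigenvectors $q_i$, with $q_i^TA=\lambda_iq_i^T$, such that the vectors $b_i=B^Tq_i$ are linearly independent.
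\end{assumption}

We normalize $\|b_i\|=1$, and let $\gamma\ge1$ be the norm of the inverse of the Gram matrix of the $b_i$. We also write
\[
z_i=1/\lambda_i,\qquad \epsilon_i=1-|z_i|^2 .
\]
For a normal plant we take the $q_i$ orthonormal, and real when $\lambda_i$ is real. The $b_i$ are then orthonormal, and $\gamma=1$. The plants in \cite{arya} are normal, and so is a collection of scalar plants with one receive antenna each.

\subsection{Wireless Communication Model}

The controller sends $u_k\in\mathbb R^{N_t}$, and the actuator receives $\widetilde u_k=H_ku_k+v_k$, where the $v_k$ are i.i.d.\ $\mathcal N(0,I)$.

\begin{assumption}\label{as:channel}
\emph{(Gauss--Markov MIMO Fading)} For a known $\beta\in[0,1)$,
\begin{equation}
H_k=\beta H_{k-1}+\sigma G_k,\qquad \sigma^2=1-\beta^2,\qquad k\ge0 .
\end{equation}
The $N_r\times N_t$ matrices $H_{-1},G_0,G_1,\ldots$ have independent $\mathcal N(0,1)$ entries. The channel and the two noise sequences are mutually independent.
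\end{assumption}

Assumptions \ref{as:plant} and \ref{as:channel} hold throughout. The i.i.d.\ channel of \cite{cai} is the case $\beta=0$. For $\beta>0$ we call $\kappa=\log(1/\beta)$ the Doppler spread. Let $x_{i,k}=q_i^Tx_k$, $h_{i,k}=H_k^Tb_i$ and $e_{i,k}=q_i^T(Bv_k+w_k)$. The unstable modes obey
\begin{equation}\label{eq:mode}
x_{i,k+1}=\lambda_ix_{i,k}+h_{i,k}^Tu_k+e_{i,k}.
\end{equation}

\subsection{Problem Formulation}

A policy chooses $u_k$ as a measurable function of $(x_0,\ldots,x_k,H_{-1},\ldots,H_k)$. For positive definite weights $Q$, $R$ and $M$, its cost is
\[
\mathcal J=\limsup_{K\to\infty}\frac1K\sum_{k<K}\E\left[x_k^TQx_k+u_k^TRu_k+\widetilde u_k^TM\widetilde u_k\right].
\]
The loop is \emph{stabilizable} if some policy has $\mathcal J<\infty$. This property does not depend on the weights, and it is preserved when antennas are added.

\begin{problem}\label{pb}
\textsl{(Antenna Number for All Fading Speeds)} Let $N(\beta)$ be the least $N_t$ for which the loop is stabilizable. Determine $N^\star=\sup_{0\le\beta<1}N(\beta)$.
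\end{problem}

\section{Characterization of the Antenna Number}

In this section, we introduce the quantity that governs Problem \ref{pb} and state the main result.

\subsection{Carleson Norm of the Unstable Poles}

\begin{definitn}
\textsl{(Carleson Norm)} The Carleson norm of the unstable poles is
\begin{equation}\label{eq:C}
\Car(A)=\sup_{|\zeta|<1}\ \sum_{i}\frac{(1-|z_i|^2)(1-|\zeta|^2)}{|1-\bar\zeta z_i|^2}.
\end{equation}
\end{definitn}

At $\zeta=0$ the sum is $\sum_i\epsilon_i$, the quantity in the i.i.d.\ threshold of \cite{arya}. At $\zeta=z_i$ it is at least the multiplicity of $\lambda_i$, which governs constant channels. Each term is at most one, so $1\le\Car(A)\le n$.

There is also a description in terms of clusters. For $\theta\in\mathbb R$, write $\lambda_i=e^{\ii\theta+\alpha_i(\theta)}$ with $-\pi<\im\alpha_i(\theta)\le\pi$. The entropy of the cluster of width $\ell$ at frequency $\theta$ is
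\[
\mathcal H(\theta,\ell)=\sum_{i:\,|\alpha_i(\theta)|\le\ell}\log|\lambda_i| .
\]
We need one direction of the usual comparison between kernels and boxes.

\begin{lemma}\label{lem:box}
\textsl{(Clusters Control the Carleson Norm)} If $\rho(A)\le2$, then $\Car(A)\lesssim\sup_{\theta,\,\ell>0}\mathcal H(\theta,\ell)/\ell$.
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\subsection{Main Result}

\begin{thm}\label{thm:main}
\textsl{(Antenna Number for All Fading Speeds)} There are absolute constants $c_1,c_2>0$ such that every normal plant with $\|A\|\le2$ satisfies
\[
c_1\,\Car(A)\le N^\star\le c_2\,\Car(A).
\]
\end{thm}

\begin{cor}\label{cor:real}
\textsl{(Real Poles)} Suppose in addition that $A$ is symmetric. Then
\[
N^\star\asymp\max_{t>0}\ \#\{i:\ t<\log|\lambda_i|\le2t\}.
\]
\end{cor}
\begin{IEEEproof}
Both statements are deduced from Theorems \ref{thm:suff} and \ref{thm:cluster} in Appendix A.
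\end{IEEEproof}

Thus modes can share antennas at every speed when they are well separated in growth rate or in frequency. Over a constant channel it is enough that they are distinct.

\section{Controller Design and Sufficient Condition}

In this section, we construct the controller behind the upper bound. Write $m=N_t$ and $\zeta_i=\beta z_i$. Call mode $i$ \emph{fast} if $|z_i|\le\beta$, and \emph{slow} otherwise. A fast mode grows at least as quickly as the channel decorrelates.

We allow complex $u_k$. This loses nothing. The controller can recover $Bv_k+w_k$ from the states, simulate the plant with the complex input, and transmit $\re u_k$. The true state is then the real part of the simulated state.

\subsection{Zero-Forcing Waveforms}

There may be many more fast modes than antennas, so no single beam can avoid them all. A waveform spread over time can. We represent a waveform by its generating function and use a Blaschke--Potapov product \cite{ball}.

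\begin{lemma}\label{lem:inner}
\textsl{(Zero-Forcing by an Inner Function)} Suppose $m\ge4\Car(A)$. There is a rational $m\times m$ matrix function $\Theta_k$, depending measurably on $H_{k-1}$, such that
\begin{itemize}
\item $h_{i,k-1}^T\Theta_k(\zeta_i)=0$ for every fast mode $i$;
\item $\|\Theta_k(\zeta)\|\le1$ and $\|\Theta_k(\zeta)\|_F^2\ge m/2$ for $|\zeta|\le1$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Choose vectors $\widetilde b_l$ such that $b_i^T\widetilde b_l=\delta_{il}$ and the matrix with columns $\widetilde b_l$ has squared norm $\gamma$. Put $g_{i,k}=G_k^Tb_i$ and $\widetilde g_{l,k}=G_k^T\widetilde b_l$. Given scalar \emph{virtual inputs} $\xi_{l,k}$, the waveform launched in slot $k$ is
\begin{equation}\label{eq:U}
U_k(\zeta)=\frac1\sigma\sum_l\xi_{l,k}\,\Phi_{l,k}(\zeta)\,\widetilde g_{l,k},\qquad
\Phi_{l,k}(\zeta)=\chi_l(\zeta)\frac{\Theta_k(\zeta)\Theta_k(\zeta_l)^H}{\|\Theta_k(\zeta_l)\|_F^2},\qquad
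\chi_l(\zeta)=\frac{1-|\zeta_l|^2}{1-\bar\zeta_l\zeta}.
\end{equation}
Let $(\mathcal Sf)(\zeta)=(f(\zeta)-f(0))/\zeta$ be the backward shift. The controller stores the unsent part $V_k$ of the earlier waveforms and sets
\begin{equation}\label{eq:ctrl}
u_k=V_k(0)+U_k(0),\qquad V_{k+1}=\mathcal S(V_k+U_k),\qquad V_0=0 .
\end{equation}

\subsection{Reduction to a Fully Actuated Plant}

Define the \emph{predicted mode} $p_{i,k}=x_{i,k}+\zeta_ih_{i,k-1}^TV_k(\zeta_i)$. Let $\F_k$ be generated by the channel and the noises up to slot $k$.

\begin{lemma}\label{lem:rec}
\textsl{(Dynamics of the Predicted Modes)} If the $\xi_{l,k}$ are $\F_{k-1}$-measurable, then
\begin{equation}\label{eq:p}
p_{i,k+1}=\lambda_ip_{i,k}+\xi_{i,k}+e_{i,k}+\nu_{i,k},
\end{equation}
where
\begin{equation}\label{eq:nu}
\nu_{i,k}=\beta h_{i,k-1}^TU_k(\zeta_i)+\big(\sigma g_{i,k}^TU_k(\zeta_i)-\xi_{i,k}\big)+\sigma g_{i,k}^TV_k(\zeta_i).
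\end{equation}
Given $\F_{k-1}$, each of the three terms is a centered polynomial of degree at most two in $G_k$. The first term vanishes for fast modes.
\end{lemma}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Every mode now has its own input, at the cost of the interference $\nu_{i,k}$. We close each loop by minimum-energy control, with a delay of about one coherence time for the slow modes. Let $d\ge0$ be the least integer with $\beta^{2(d+1)}\le1/3$. Set $d_i=d$ for slow modes and $d_i=0$ for fast modes, and let
\begin{equation}\label{eq:xi}
\xi_{i,k}=-\lambda_i^{d_i+1}\epsilon_i\sum_{t=0}^{k-1-d_i}\bar z_i^{\,k-1-d_i-t}\,(e_{i,t}+\nu_{i,t}).
\end{equation}
By (\ref{eq:p}), the controller knows every term of this sum in slot $k$.

\subsection{Sufficient Condition for Stabilizability}

The interference seen by a slow mode grows with the channel gain, and this gain is correlated with the virtual inputs. Plain second moments therefore do not give a closed system of inequalities, and we use weighted ones. For a horizon $K$ and a nonnegative process $Y$, define
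\[
[Y]_q=\sup\Big\{\sum_{k<K}\E\big[Y_k\Psi(H_{k-1})\big]:\ \Psi\ge0,\ \|\Psi\|_q\le1\Big\}.
\]
This functional is monotone and subadditive, and $[Y]_8\le[Y]_4$. The next lemma shows that the delay allows a bound in the reverse direction.

\begin{lemma}\label{lem:weight}
\textsl{(Weighted Orthogonality)} Let $X_k=\sum_{t=0}^{k-1}D_{k,t}$. Suppose that, given $\F_{t-1}$, each $D_{k,t}$ is a centered vector polynomial of degree at most two in $G_t$. Suppose also that $\sum_k\E[\|D_{k,t}\|^2|\F_{t-1}]\le Y_t$. Then $[\|X\|^2]_4\lesssim[Y]_4$. If moreover $D_{k,t}=0$ for $k-t\le d$, then $[\|X\|^2]_4\lesssim[Y]_8$.
\end{lemma}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{thm}\label{thm:suff}
\textsl{(Sufficient Number of Antennas)} There is an absolute constant $c_3$ with the following property. If $N_t\ge c_3\,\gamma\,\rho(A)^2\,\Car(A)$, then for every $\beta\in[0,1)$ the controller (\ref{eq:U}), (\ref{eq:ctrl}), (\ref{eq:xi}) has finite cost.
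\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

Theorem \ref{thm:suff} needs neither normality nor the bound $\|A\|\le2$.

\section{Necessary Conditions}

In this section, the plant is normal and $\beta=e^{-\kappa}>0$.

\subsection{Martingale Costates}

After enlarging the probability space, we may write $H_k=H(k)$, where $H(t)$ is a stationary Ornstein--Uhlenbeck (OU) process,
\[
dH=-\kappa H\,dt+\sqrt{2\kappa}\,dW,
\]
independent of the noises. The plant and the controller remain in discrete time. We use the interpolation only to build a linear functional of the state that no control can move.

\begin{lemma}\label{lem:costate}
\textsl{(Certificate of Unstabilizability)} Let $\mathcal I$ be a set of unstable modes, and write $\lambda_i=e^{\ii\theta+\alpha_i}$. Suppose that a process $y(t)\in\mathbb C^{\mathcal I}$, $t\ge0$, adapted to $H(\cdot)$, has the following properties:
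\begin{itemize}
\item each $e^{\alpha_it}y_i(t)$ is a square-integrable martingale;
\item $\sum_{i\in\mathcal I}y_i(t)H(t)^Tb_i=0$ for all $t$;
\item $\E\|y(0)\|^2>0$ and $\int_0^\infty\E\|y(t)\|^2dt<\infty$.
\end{itemize}
Then every policy has infinite cost.
\end{lemma}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\subsection{Pole Clusters within the Doppler Spread}

\begin{thm}\label{thm:cluster}
\textsl{(Entropy of a Cluster)} If a normal plant satisfies
\[
\mathcal H(\theta,\kappa/125)\ge2\cdot10^5\,\kappa\,N_t
\]
for some $\theta$, then the loop is not stabilizable.
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

So each antenna can remove only a bounded amount of entropy per coherence time from such a cluster. The growth rates inside the cluster may range over arbitrarily many scales. The constants have not been optimized.

\subsection{Arbitrarily Slow Fading}

For a fixed plant, Theorem \ref{thm:cluster} says nothing as $\kappa\to0$, because the clusters become empty. One might expect frozen controllability to be sufficient in that limit. The next theorem shows that it is not.

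\begin{thm}\label{thm:slow}
\textsl{(Failure under Slow Fading)} Let $m=N_t$. Suppose that the unstable poles of a normal plant include $m+1$ real poles $e^{\alpha_0}\ge\cdots\ge e^{\alpha_m}>1$. If
\begin{equation}\label{eq:slow}
m\kappa+\Big(1+\frac{2-\sqrt2}{4}\,m\Big)\sum_{j=1}^m(\alpha_0-\alpha_j)<\alpha_0,
\end{equation}
then the loop is not stabilizable. For $m=1$, condition (\ref{eq:slow}) holds for all sufficiently small $\kappa$ whenever $\alpha_0/\alpha_1<5+2\sqrt2$.
\end{thm}
\begin{IEEEproof}
See Appendix G.
\end{IEEEproof}

\section{Examples}

In this section, we compare the results with two ways of choosing $N_t$. All statements are analytical, and $B=I$.
\begin{itemize}
\item \textbf{Baseline 1} \emph{(Frozen Channel)}: the least $N_t$ for which $(A,H_k)$ is almost surely controllable. For distinct poles it equals one.
\item \textbf{Baseline 2} \emph{(I.i.d.\ Channel)}: the number $N(0)$. It equals one if $\|A\|^2(1-1/S)<1$. Indeed, take $u_k=-H_k^TAx_k/\|H_k\|^2$ when $\|H_k\|>\eta$, and $u_k=0$ otherwise. This reduces $\|Ax_k\|^2$ in expectation by the factor $1-\Pr(\|H_k\|>\eta)/S$, which suffices for small $\eta$.
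\end{itemize}

\subsection{Comparison for Two Real Poles}

Let $A=\mathrm{diag}(1.1,1.2)$. Both baselines give one antenna. Here $\alpha_0\approx0.1823$ and $\alpha_0-\alpha_1\approx0.0870$, so (\ref{eq:slow}) holds for $\kappa\le0.082$. With one antenna, every controller therefore has infinite cost for every $\beta\in[0.93,1)$.

\subsection{Comparison in High Dimension}

Let $S\ge2$, and fix $\alpha_0>0$ with $e^{2\alpha_0}<S/(S-1)$. Let $A$ be diagonal, with distinct entries $e^{\alpha_j}\le e^{\alpha_0}$ sufficiently close to $e^{\alpha_0}$. Both baselines again give one antenna. Theorem \ref{thm:slow} with $m=S-1$ gives $N(\beta)\ge S$ for all $\beta$ sufficiently close to $1$.

\subsection{Effect of the Phases of the Poles}

Let $S\ge2$. The plant $A=e^{1/S}I$ has $\Car(A)=S$, so $N^\star\asymp S$. Now multiply $A$ by a cyclic permutation matrix. The moduli of the poles are unchanged, and hence so are the entropy and $\sum_i\epsilon_i$. However, a nonempty cluster now has $\ell\ge1/S$ and at most $\ell S/\pi+1$ poles, so $\mathcal H(\theta,\ell)\le2\ell$. By Lemma \ref{lem:box} and Theorem \ref{thm:main}, a number of antennas independent of $S$ suffices at every speed.

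\section{Conclusion}

For normal plants with $\|A\|\le2$ and no poles on the unit circle, we showed that the number of transmit antennas needed at the worst Gauss--Markov fading speed is comparable to the Carleson norm of the unstable poles. Frozen controllability and the i.i.d.\ model can both underestimate this number by a factor equal to the state dimension. The result is a scaling law with large constants. We have not determined $N(\beta)$ at each fixed speed, or a matching lower bound for non-normal plants.

\appendices

\section{Proof of Lemma \ref{lem:box}, Theorem \ref{thm:main} and Corollary \ref{cor:real}}

Let $\mathcal B=\sup_{\theta,\ell}\mathcal H(\theta,\ell)/\ell$, so that $0<\mathcal B\le n$. Take $\zeta=re^{-\ii\theta}$ in (\ref{eq:C}). Then $\bar\zeta z_i=re^{-\alpha_i}$ with $\alpha_i=\alpha_i(\theta)$. We have $|1-re^{-\alpha_i}|\ge1-r$, and hence $|1-e^{-\alpha_i}|\le2|1-re^{-\alpha_i}|$. Also, $|\alpha|\lesssim|1-e^{-\alpha}|$ when $0\le\re\alpha\le\log2$ and $|\im\alpha|\le\pi$. Since $\epsilon_i\le2\log|\lambda_i|$, the sum in (\ref{eq:C}) is at most an absolute constant times
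\[
\sum_i\frac{(1-r)\log|\lambda_i|}{\max(1-r,|\alpha_i|)^2}\lesssim\sum_{j\ge0}\frac{\mathcal H(\theta,2^j(1-r))}{4^j(1-r)}\le2\mathcal B .
\]
This proves Lemma \ref{lem:box}.

The upper bound in Theorem \ref{thm:main} is Theorem \ref{thm:suff} with $\gamma=1$. For the lower bound, choose $\theta$ and $\ell$ with $\mathcal H(\theta,\ell)\ge\mathcal B\ell/2$, and take $\kappa=125\ell$. By Theorem \ref{thm:cluster}, every $N_t\le\mathcal B/(5\cdot10^7)$ fails at this speed. Hence $N^\star\gtrsim\mathcal B\gtrsim\Car(A)$.

For Corollary \ref{cor:real}, let $\mathcal D$ be the stated maximum, attained at $t$. Summing over octaves gives $\mathcal H(\theta,\ell)\le2\mathcal D\ell$, so $\Car(A)\lesssim\mathcal D$. Conversely, at least $\mathcal D/2$ of the poles in the best octave have the same sign. Take $\zeta=\pm e^{-t}$ with that sign. For these poles, $1-\zeta z_i\le\epsilon_i\le1-\zeta^4\le2(1-\zeta^2)$. Each of them contributes at least $1/2$ to (\ref{eq:C}), so $\Car(A)\ge\mathcal D/4$.

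\section{Proof of Lemma \ref{lem:inner} and Lemma \ref{lem:rec}}

Start with $\Theta=I$ and process the fast modes in turn. For mode $i$, let $\Pi$ be the orthogonal projection onto the span of $(h_{i,k-1}^T\Theta(\zeta_i))^H$. Replace $\Theta(\zeta)$ by
\[
\Theta(\zeta)\Big(I-\Pi+\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}\,\Pi\Big).
\]
This creates the required zero, keeps the earlier zeros, and preserves $\|\Theta\|\le1$. Since $\Pi$ has rank at most one, $\|\Theta(\zeta)\|_F^2$ decreases by at most
\[
1-\Big|\frac{\zeta-\zeta_i}{1-\bar\zeta_i\zeta}\Big|^2=\frac{(1-|\zeta_i|^2)(1-|\zeta|^2)}{|1-\bar\zeta\zeta_i|^2}\le\frac{2\epsilon_i(1-|\beta\zeta|^2)}{|1-\beta\bar\zeta z_i|^2}.
\]
Here we used $1-|\zeta_i|^2\le1-|z_i|^4\le2\epsilon_i$, which holds for fast modes. By (\ref{eq:C}) at the point $\beta\zeta$, the total decrease is at most $2\Car(A)\le m/2$. This proves Lemma \ref{lem:inner}.

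By (\ref{eq:mode}), (\ref{eq:ctrl}) and the identity $f(0)+\zeta(\mathcal Sf)(\zeta)=f(\zeta)$,
\[
p_{i,k+1}=\lambda_ix_{i,k}+h_{i,k}^T(V_k+U_k)(\zeta_i)+e_{i,k}.
\]
Subtract $\lambda_ip_{i,k}=\lambda_ix_{i,k}+\beta h_{i,k-1}^TV_k(\zeta_i)$ and use $h_{i,k}=\beta h_{i,k-1}+\sigma g_{i,k}$. This gives (\ref{eq:p}) and (\ref{eq:nu}). The first and third terms of (\ref{eq:nu}) are linear in $G_k$. The second is centered because $\E[\widetilde g_{l,k}g_{i,k}^T]=\delta_{il}I$ and $\Tr\Phi_{i,k}(\zeta_i)=1$. The first vanishes for fast modes by Lemma \ref{lem:inner}. This proves Lemma \ref{lem:rec}.

\section{Proof of Lemma \ref{lem:weight}}

Let $\mathsf P$ be the transition operator of $H_k$. For $\beta>0$ it belongs to the OU semigroup, and for $\beta=0$ it is the expectation. We use two classical results, whose constants do not depend on the dimension or on $\beta$.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{nelson}: if $\beta^{2j}\le1/3$, then $\|\mathsf P^jf\|_4\le\|f\|_2$. Also, a Gaussian polynomial $f$ of degree at most two satisfies $\|f\|_4\le3\|f\|_2$.
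\item \emph{Stein's maximal theorem} \cite[Ch.~III]{stein}: $\|\sup_{j\ge0}\mathsf P^j|f|\|_q\lesssim\|f\|_q$ for $q=2$ and $q=4$.
\end{itemize}

Fix $k$ and $\Psi\ge0$ with $\|\Psi\|_4\le1$. Put $\omega_t=\E[\Psi(H_{k-1})^2|\F_t]^{1/2}$, $D=D_{k,t}$ and $L=\sum_{s<t}D_{k,s}$. Write $\E'$ for expectation given $\F_{t-1}$. If $\omega_{t-1}>0$, then $\E'\omega_t^2=\omega_{t-1}^2$ and $\E'D=0$ give
\begin{align*}
\|L\|^2\,\E'\omega_t&=\|L\|^2\omega_{t-1}-\|L\|^2\,\frac{\E'(\omega_t-\omega_{t-1})^2}{2\omega_{t-1}},\\
2\re\E'[L^HD\,\omega_t]&=2\re\E'[L^HD\,(\omega_t-\omega_{t-1})]\le\|L\|^2\,\frac{\E'(\omega_t-\omega_{t-1})^2}{2\omega_{t-1}}+2\omega_{t-1}\E'\|D\|^2,\\
\E'[\|D\|^2\omega_t]&\le\omega_{t-1}(\E'\|D\|^4)^{1/2}\le9\,\omega_{t-1}\E'\|D\|^2 .
\end{align*}
The last step applies the polynomial bound to each real coordinate of $D$. Adding the three lines gives
\[
\E'[\|L+D\|^2\omega_t]\le\|L\|^2\omega_{t-1}+11\,\omega_{t-1}\E'\|D\|^2 .
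\]
This also holds where $\omega_{t-1}=0$, since then $\omega_t=0$.

Now $\omega_{k-1}=\Psi(H_{k-1})$ and $\omega_{t-1}=(\mathsf P^{k-t}\Psi^2)^{1/2}(H_{t-1})$. Summing over $t$ and then over $k$, we obtain
\[
\sum_{k<K}\E\big[\|X_k\|^2\Psi(H_{k-1})\big]\le11\sum_{t<K}\E\big[Y_t\Psi^\sharp(H_{t-1})\big],\qquad \Psi^\sharp=\Big(\sup_{j\ge1}\mathsf P^j\Psi^2\Big)^{1/2}.
\]
The maximal theorem gives $\|\Psi^\sharp\|_4\lesssim1$, which is the first claim. Under the delay hypothesis the supremum may be restricted to $j\ge d+1$. Then
\[
\|\Psi^\sharp\|_8^2\lesssim\|\mathsf P^{d+1}\Psi^2\|_4\le\|\Psi^2\|_2\le1,
\]
which is the second claim.

\section{Proof of Theorem \ref{thm:suff}}

Take $c_3\ge4$, so that Lemma \ref{lem:inner} applies. Fix $K$ and let $a_i=[|\xi_i|^2]_4$. These numbers are finite, because $|\xi_{i,k}|$ is bounded by a polynomial in the norms of the channel matrices times $\sum_{l}\sum_{t<k}|e_{l,t}|$. Below, $O(K)$ denotes a bound whose constant may depend on the system but not on $K$.

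\textsl{Step 1: Size of the waveforms.} Define
\[
J_{il}=\int_0^{2\pi}\frac{|\chi_l(e^{\ii\theta})|^2}{|1-\zeta_ie^{-\ii\theta}|^2}\frac{d\theta}{2\pi}=\frac{1-|\zeta_l|^2}{1-|\zeta_i|^2}\cdot\frac{1-|\zeta_i\zeta_l|^2}{|1-\zeta_i\bar\zeta_l|^2}.
\]
The equality is the formula for the integral of a product of two Poisson kernels. By Lemma \ref{lem:inner},
\[
\|\Phi_{l,k}\|_F^2\le2|\chi_l|^2/m,\qquad \|\Phi_{l,k}\|^2\le4|\chi_l|^2/m^2 .
\]
The $j$-th Fourier coefficient of $\Phi_{l,k}(e^{\ii\theta})/(1-\zeta_ie^{-\ii\theta})$ is $(\mathcal S^j\Phi_{l,k})(\zeta_i)$ for $j\ge0$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{j\ge0}\|(\mathcal S^j\Phi_{l,k})(\zeta_i)\|_F^2\le\frac2mJ_{il}.
\end{equation}
For slow $i$ we have $1-|\zeta_i|^2\le1-\beta^4\le2\sigma^2$. Together with $1-|\zeta_l|^2\le1-|\zeta_i\zeta_l|^2$, this gives
\begin{equation}\label{eq:slowleak}
\sigma^{-2}\|\Phi_{l,k}(\zeta_i)\|^2\le\frac8{m^2}J_{il}.
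\end{equation}

\textsl{Step 2: Size of the interference.} For deterministic matrices $F_l$ of compatible sizes,
\begin{equation}\label{eq:gauss}
\E\Big\|\sum_lF_l\widetilde g_{l,k}\Big\|^2\le\gamma\sum_l\|F_l\|_F^2,\qquad
\operatorname{Var}\Big(\sum_lg_{i,k}^TF_l\widetilde g_{l,k}\Big)\le2\gamma\sum_l\|F_l\|_F^2 .
\end{equation}
Both bounds use $\|\sum_lc_l\widetilde b_l\|^2\le\gamma\sum_l|c_l|^2$ entrywise. For the second, the quadratic form in $G_k$ has matrix $\sum_l(b_i\widetilde b_l^T)\otimes F_l$, and its variance is at most twice the squared Frobenius norm of that matrix.

We have $V_k=\sum_{t<k}\mathcal S^{k-t}U_t$. By (\ref{eq:bessel}), (\ref{eq:gauss}) and the first part of Lemma \ref{lem:weight},
\begin{equation}\label{eq:V}
\sigma^2\big[\|V(\zeta_i)\|^2\big]_4\lesssim\frac\gamma m\sum_lJ_{il}a_l .
\end{equation}
Let $Y_{i,k}=\E[|\nu_{i,k}|^2|\F_{k-1}]$. Applying (\ref{eq:bessel})--(\ref{eq:gauss}) to the three terms of (\ref{eq:nu}) gives
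\[
Y_{i,k}\lesssim\frac\gamma m\Big(1+\mathbf 1_{\{i\text{ slow}\}}\frac{\|h_{i,k-1}\|^2}m\Big)\sum_lJ_{il}|\xi_{l,k}|^2+\sigma^2\|V_k(\zeta_i)\|^2 .
\]
The function $\|h_{i,k-1}\|^2/m$ of $H_{k-1}$ has $L^8$ norm bounded by an absolute constant. By H\"older's inequality, multiplication by this function maps $L^8$ boundedly into $L^4$. With (\ref{eq:V}), we conclude that
\begin{equation}\label{eq:Y}
[Y_i]_4\lesssim\frac\gamma m\sum_lJ_{il}a_l\quad(i\text{ fast}),\qquad
[Y_i]_8\lesssim\frac\gamma m\sum_lJ_{il}a_l\quad(i\text{ slow}).
\end{equation}

\textsl{Step 3: Small gain.} The choice of $d$ gives $|\lambda_i|^{2d_i}\le3$. Hence the squared moduli of the coefficients of the filter (\ref{eq:xi}) sum to $|\lambda_i|^{2d_i+2}\epsilon_i\le3\rho(A)^2\epsilon_i$. The part of $\xi_i$ that is driven directly by $e_i$ in (\ref{eq:xi}) is independent of the channel, so it contributes $O(K)$ to $a_i$. To the part driven by $\nu_i$ we apply Lemma \ref{lem:weight}, using its first claim for fast modes and its second claim for slow modes. By (\ref{eq:Y}), there is an absolute constant $c_4$ such that
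\begin{equation}\label{eq:gain}
a_i\le\frac{c_4\gamma\rho(A)^2}{m}\sum_l\epsilon_iJ_{il}\,a_l+O(K).
\end{equation}

The nonnegative matrix $(\epsilon_iJ_{il})$ is diagonally similar to the symmetric matrix
\[
T_{il}=\sqrt{\epsilon_i\epsilon_l}\,\frac{1-|\zeta_i\zeta_l|^2}{|1-\zeta_i\bar\zeta_l|^2}=\sqrt{\epsilon_i\epsilon_l}\,\Big(1+2\re\sum_{j\ge1}\beta^{2j}z_i^j\bar z_l^{\,j}\Big).
\]
The Carleson embedding theorem, in its reproducing kernel form \cite{carleson}, \cite{ptw}, states that
\[
\sum_i\epsilon_i\Big|\sum_{j\ge0}f_jz_i^j\Big|^2\lesssim\Car(A)\sum_{j\ge0}|f_j|^2\qquad\text{for all }f\in\ell^2 .
\]
Its transpose gives, for real vectors $c$,
\[
c^TTc\le2\sum_{j\ge0}\Big|\sum_ic_i\sqrt{\epsilon_i}\,z_i^j\Big|^2\lesssim\Car(A)\|c\|^2 .
\]
Thus $\rho(T)\lesssim\Car(A)$. If $c_3$ is large enough, the nonnegative matrix in (\ref{eq:gain}) has spectral radius below one. Iterating (\ref{eq:gain}) then gives $a_i=O(K)$ for all $i$.

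\textsl{Step 4: The cost.} Taking $\Psi=1$ in (\ref{eq:Y}) gives $\sum_{k<K}\E|\nu_{i,k}|^2=O(K)$. By (\ref{eq:p}) and (\ref{eq:xi}), the impulse response from $e_i+\nu_i$ to $p_i$ is
\[
1,\ \lambda_i,\ \ldots,\ \lambda_i^{d_i},\ \lambda_i^{d_i}\bar z_i,\ \lambda_i^{d_i}\bar z_i^2,\ \ldots
\]
This sequence is summable, so $\sum_{k<K}\E|p_{i,k}|^2=O(K)$. The weight $1+\|H_{k-1}\|^2$ lies in $L^4$. Hence (\ref{eq:V}) and the definition of $p_{i,k}$ give $\sum_{k<K}\E|x_{i,k}|^2=O(K)$.

The proof of (\ref{eq:V}) with $0$ in place of $\zeta_i$ gives $[\|V(0)\|^2]_4=O(K)$. Moreover, $\E[(1+\|H_k\|^2)\|u_k\|^2|\F_{k-1}]$ is at most a system-dependent constant times
\[
(1+\|H_{k-1}\|^2)\Big(\|V_k(0)\|^2+\sum_l|\xi_{l,k}|^2\Big).
\]
Therefore $\sum_{k<K}\E[\|u_k\|^2+\|H_ku_k\|^2]=O(K)$. The stable part of the state is then driven by an input of finite average power, so it has finite average power as well. Hence $\mathcal J<\infty$.

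\section{Proof of Lemma \ref{lem:costate}}

We may assume that every $x_k$ is square-integrable, since otherwise $\mathcal J=\infty$. The martingale property gives $\E\|y(t)\|^2\ge\rho(A)^{-2}\E\|y(k)\|^2$ for $t\in[k,k+1]$. Hence $\E\|y(k)\|^2\to0$. By (\ref{eq:mode}) and the orthogonality condition,
\[
s_k:=e^{-\ii k\theta}\sum_{i\in\mathcal I}y_i(k)x_{i,k+1}=e^{-\ii k\theta}\sum_{i\in\mathcal I}y_i(k)(\lambda_ix_{i,k}+e_{i,k}).
\]
The variable $s_0$ contains the term $(\sum_iy_i(0)b_i)^Tv_0$, and $v_0$ is a Gaussian vector independent of $y(0)$ and $w_0$. Hence $\E|s_0|>0$. Let $Z=\bar s_0/|s_0|$, with $Z=0$ when $s_0=0$.

Let $k\ge1$. The noise $e_{i,k}$ is centered and independent of $(Z,y)$. Now condition on all the noises and on $H(t)$ for $t\le k-1$. This fixes $Z$ and $x_k$, and the conditional mean of $y_i(k)$ is $e^{-\alpha_i}y_i(k-1)$. Since $\lambda_ie^{-\alpha_i}=e^{\ii\theta}$, we get $\E[Zs_k]=\E[Zs_{k-1}]$. Therefore
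\[
0<(\E|s_0|)^2=|\E[Zs_k]|^2\le\E\|y(k)\|^2\;\E\|x_{k+1}\|^2 .
\]
It follows that $\E\|x_k\|^2\to\infty$, so $\mathcal J=\infty$.

\section{Proof of Theorem \ref{thm:cluster}}

\textsl{Step 1: Normalization.} Split the cluster into the real poles, the poles in the upper half-plane and the poles in the lower half-plane. Let $\mathcal I$ be a part that carries at least one third of the entropy.

In the real case, let $X$ have rows $b_i^TH$, $i\in\mathcal I$. In the other cases, normality gives $b_i^Tb_l=0$ for $i,l\in\mathcal I$, so the vectors $\sqrt2\re b_i$ and $\sqrt2\im b_i$ are orthonormal. We then let $X$ have rows $\sqrt2\,(\re b_i^TH,\ \im b_i^TH)$. In all cases $X$ is a real matrix with independent OU entries, and $X^Ty=0$ implies the orthogonality condition of Lemma \ref{lem:costate}. In this appendix, $m\le2N_t$ denotes the number of columns of $X$.

Rescale time by $2\kappa$, so that $dX=-\frac12X\,dt+dW$. Put
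\[
\Lambda=\mathrm{diag}\big(\alpha_i(\theta)/(2\kappa)\big),\qquad D=\re\Lambda>0,\qquad \mu=\Tr D,\qquad \varepsilon=1/250 .
\]
The hypothesis gives $\|\Lambda\|\le\varepsilon$ and $\mu\ge15360\,m$. In particular $|\mathcal I|>m$. Define
\[
\Sigma=X^TDX,\qquad F=DX\Sigma^{-1},\qquad P=D-FX^TD,\qquad \tau=\Tr P,\qquad a=\frac\mu m\Tr\Sigma^{-1}.
\]
Then $X^TF=I$, $X^TP=0$, $P=P^T$ and $PD^{-1}P=P$. Since $X^TD^2X\le\varepsilon\Sigma$, we also have
\[
\tau\ge\mu-\varepsilon m,\qquad \|F\|_F^2\le\varepsilon\Tr\Sigma^{-1}.
\]

\textsl{Step 2: Weights for rare channel states.} Let $\mathcal L=\frac12\Delta-\frac12X\cdot\nabla$ be the generator of $X$. To penalize nearly singular $\Sigma$, put $f=-\frac1m\log\det(\Sigma/\mu)$, so that $\nabla f=-\frac2mF$. The derivative of $F$ in the direction $E$ is $PE\Sigma^{-1}-FE^TF$. Hence the divergence of $F$ is $\tau\Tr\Sigma^{-1}-\|F\|_F^2$. This gives the first two bounds below, and the third is the AM--GM inequality:
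\begin{equation}\label{eq:f}
\mathcal Lf\le1-a/2,\qquad \|\nabla f\|_F^2\le a/\mu,\qquad f\le\log a .
\end{equation}

To penalize large $\Sigma$, take a $1/4$-net $\mathcal V$ of the unit sphere of $\mathbb R^m$ with at most $9^m$ points. Then $\|\Sigma\|\le2\max_{v\in\mathcal V}v^T\Sigma v$ \cite[Ch.~4]{vershynin}. Put
\[
\Sigma_v=v^T\Sigma v/\mu,\qquad \varphi=1+\frac1m\log\sum_{v\in\mathcal V}e^{m\Sigma_v}.
\]
Then $\varphi\ge1$ and $\|\Sigma\|\le2\mu\varphi$. We have $\mathcal L\Sigma_v=1-\Sigma_v$ and $\|\nabla\Sigma_v\|_F^2\le4\varepsilon\Sigma_v/\mu$. Let $\bar\Sigma$ be the average of the $\Sigma_v$ with weights proportional to $e^{m\Sigma_v}$. The entropy of these weights is at most $m\log9$, so $\varphi-1-\log9\le\bar\Sigma\le\varphi-1$. Hence
\begin{equation}\label{eq:phi}
\mathcal L\varphi\le1-\bar\Sigma+\frac{2\varepsilon m}\mu\bar\Sigma\le3-\frac\varphi2,\qquad \|\nabla\varphi\|_F^2\le\frac\varphi\mu .
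\end{equation}

Let $\psi=(f+\varphi)/32$. Since $f\ge-\log(2\varphi)\ge-\varphi$, we have $\psi\ge0$. Write $\mathcal Ag=\mathcal Lg+\frac32\|\nabla g\|_F^2$. From (\ref{eq:f}) and (\ref{eq:phi}),
\begin{equation}\label{eq:A}
\mathcal A\psi\le\frac18-\frac{a+\varphi}{128},\qquad \mathcal A(\psi+\log\varphi)\le\frac4\varphi-\frac14-\frac a{128}.
\end{equation}
In particular, $e^{\psi-t/8}$ is a nonnegative local supermartingale as long as $\Sigma$ is invertible. Since $\psi\to\infty$ when $\det\Sigma\to0$, the matrix $\Sigma$ almost surely stays invertible for all time.

\textsl{Step 3: The costate.} Let $y$ solve
\[
dy=-\Lambda y\,dt+dN,\qquad dN=-F\,dW^Ty+P\,dW\,c,\qquad c=\frac{X^T\Lambda y+F^Ty}{\tau}.
\]
The initial value $y(0)$ is a nonzero vector in $\ker X(0)^T$, chosen measurably. The equation is linear in $y$ with continuous adapted coefficients, so it has a global solution.

The It\^o rules give $X^TdN=-dW^Ty$ and $dW^TdN=(-F^Ty+\tau c)\,dt=X^T\Lambda y\,dt$. Therefore $d(X^Ty)=-\frac12X^Ty\,dt$, and $X^Ty=0$ for all time.

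Let $\varrho\,dt=dN^HD^{-1}dN$. Since $F^TD^{-1}P=0$ and $F^TD^{-1}F=\Sigma^{-1}$, we have $\varrho=\Tr\Sigma^{-1}\,\|y\|^2+\tau\|c\|^2$. To control $c$, define
\[
\eta_j=X^T\Lambda^jy,\qquad \Omega=\frac1\mu\sum_{j\ge1}16^{j-1}\|\eta_j\|^2 .
\]
The series converges because $16\varepsilon^2<1$. Using $\tau\ge\mu/2$ and the bound on $\|F\|_F$, we get
\begin{equation}\label{eq:rho}
\varrho\le\frac{2m}\mu\,a\|y\|^2+4\Omega .
\end{equation}

\textsl{Step 4: Drift estimates.} Write $\mathsf D$ for the drift of an It\^o process. If a vector process $Y$ has quadratic variation rate $s$, and $g$ is a smooth function of $X$, then It\^o's formula and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:prod}
\mathsf D(e^g\|Y\|^2)\le e^g\big(\mathcal Ag\,\|Y\|^2+2\re Y^H\mathsf DY+2s\big).
\end{equation}
The quadratic variation rate of $y$ is at most $\varepsilon\varrho$. Hence, using (\ref{eq:A}),
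\begin{equation}\label{eq:d1}
\mathsf D(y^HD^{-1}y)=-2\|y\|^2+\varrho,\qquad
\mathsf D(\varphi e^\psi\|y\|^2)\le\varphi e^\psi\Big[\Big(\frac4\varphi-\frac14-\frac a{128}\Big)\|y\|^2+2\varepsilon\varrho\Big].
\end{equation}

Next, $\mathsf D\eta_j=-\frac12\eta_j-\eta_{j+1}+r_j$, where $r_j\,dt=dW^T\Lambda^jdN$. Write $dN=\sum_{i,l}N^{il}dW_{il}$, so that $\varrho=\sum_{i,l}\|D^{-1/2}N^{il}\|^2$ and $(r_j)_l=\sum_i\Lambda_{ii}^j(N^{il})_i$. The Cauchy--Schwarz inequality gives $\|r_j\|^2\le\varepsilon^{2j}\mu\varrho$. Thus
\[
2\re\eta_j^H\mathsf D\eta_j\le-\tfrac12\|\eta_j\|^2+4\|\eta_{j+1}\|^2+4\varepsilon^{2j}\mu\varrho .
\]
The martingale part of $d\eta_j$ is $dW^T\Lambda^jy+X^T\Lambda^jdN$. Its quadratic variation rate is at most
\[
2\varepsilon^{2j}\big(m\|y\|^2+\|\Sigma\|\varrho\big)\le4\varepsilon^{2j}\|\Sigma\|\varrho\le8\varepsilon^{2j}\mu\varphi\varrho,
\]
where we used $m\le\|\Sigma\|\Tr\Sigma^{-1}$. Apply (\ref{eq:prod}) to each $\eta_j$ and sum, using $\sum_j16^{j-1}\varepsilon^{2j}\le2\varepsilon^2$. This gives
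\begin{equation}\label{eq:d2}
\mathsf D(e^\psi\Omega)\le e^\psi\Big[\Big(\mathcal A\psi-\frac14\Big)\Omega+40\varepsilon^2\varphi\varrho\Big]\le\varphi e^\psi\Big[-\frac\Omega{128}+40\varepsilon^2\varrho\Big].
\end{equation}

\textsl{Step 5: A Lyapunov function.} Let
\[
\mathcal U=y^HD^{-1}y+\tfrac1{10}\varphi e^\psi\|y\|^2+1536\,e^\psi\Omega .
\]
We have $\varphi e^\psi\ge1$ and $\varepsilon/5+61440\,\varepsilon^2\le1$. So, in the bound for $\mathsf D\,\mathcal U+\varrho$ given by (\ref{eq:d1}) and (\ref{eq:d2}), the terms containing $\varrho$ total at most $3\varphi e^\psi\varrho$. By (\ref{eq:rho}) and $\mu\ge15360\,m$,
\[
3\varphi e^\psi\varrho\le\varphi e^\psi\Big(\frac a{2560}\|y\|^2+12\,\Omega\Big).
\]
The terms in $\Omega$ cancel, and we are left with
\[
\mathsf D\,\mathcal U+\varrho\le\Big[-2+\frac{e^\psi}{10}\Big(4-\frac\varphi4-\frac{\varphi a}{256}\Big)\Big]\|y\|^2 .
\]
The inner parenthesis is at most $4$, and it is positive only if $\varphi<16$ and $a<1024$. In that case (\ref{eq:f}) gives $e^\psi\le(1024\,e^{16})^{1/32}<2.5$. Hence $\mathsf D\,\mathcal U\le-\|y\|^2-\varrho$ everywhere.

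Scale $y(0)$ so that $\mathcal U(0)=1$. Since $\mathcal U\ge0$, localization and monotone convergence give $\E\int_0^\infty(\|y\|^2+\varrho)\,dt\le1$. So $N$ is a square-integrable martingale, and so is $e^{\Lambda t}y(t)=y(0)+\int_0^te^{\Lambda s}dN$. After returning to the original time scale, $y$ satisfies Lemma \ref{lem:costate}. This proves Theorem \ref{thm:cluster}.

\section{Proof of Theorem \ref{thm:slow}}

Index the given poles by $j=0,\ldots,m$. The vectors $X_j=H^Tb_j/\sqrt{2\kappa}\in\mathbb R^m$ are independent OU processes with $dX_j=-\kappa X_j\,dt+dW_j$. Put $\delta_j=\alpha_0-\alpha_j$ and $\delta=\sum_j\delta_j$. Define $Z_j$ by
\[
dZ_j=-\delta_jZ_jX_j^TdW_j,\qquad Z_j(0)=1,
\]
and let $Z=\prod_jZ_j$. By Girsanov's theorem for linear drifts, $Z$ is a martingale. It is the density process of a law under which the $X_j$ are independent OU processes with rates $\kappa+\delta_j$.

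Let $c_i=(-1)^i\det(X_j)_{j\ne i}$. Cofactor expansion gives $\sum_ic_iX_i=0$. Under the new law, the processes $e^{(\kappa+\delta_j)t}X_j$ are independent martingales. By multilinearity, $e^{(m\kappa+\delta-\delta_i)t}c_i$ is then a martingale under that law. Define
\[
y_i(t)=\mathbf 1_{\{\max_j\|X_j(0)\|\le1\}}\;e^{(m\kappa+\delta-\alpha_0)t}\,Z(t)\,c_i(t).
\]
Then $e^{\alpha_it}y_i$ is a martingale under the original law. Also, $\sum_iy_iX_i=0$ and $\E\|y(0)\|^2>0$.

It remains to bound the second moment. For $s\ge0$, the drift of $Z_j^2e^{s\|X_j\|^2}$ equals this process multiplied by
\[
ms+\big(\delta_j^2-4\delta_js+2s^2-2\kappa s\big)\|X_j\|^2 .
\]
Take $s=s_j=(1-1/\sqrt2)\delta_j$, which solves $\delta_j^2-4\delta_js+2s^2=0$. Then $Z_j^2\exp(s_j\|X_j\|^2-ms_jt)$ is a nonnegative local supermartingale. Therefore, as $t\to\infty$,
\[
\E\big[\mathbf 1_{\{\|X_j(0)\|\le1\}}Z_j(t)^2(1+\|X_j(t)\|^2)\big]=O(e^{ms_jt}).
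\]
When $\delta_j=0$, this holds instead because $Z_j=1$ and $X_j$ is stationary. Hadamard's inequality gives $c_i^2\le\prod_j(1+\|X_j\|^2)$. By independence,
\[
\E\|y(t)\|^2=O\Big(\exp\Big\{\Big[2(m\kappa+\delta-\alpha_0)+m\Big(1-\frac1{\sqrt2}\Big)\delta\Big]t\Big\}\Big).
\]
The exponent is negative exactly when (\ref{eq:slow}) holds, and Lemma \ref{lem:costate} then applies. For $m=1$ and $\kappa=0$, inequality (\ref{eq:slow}) reads $\frac{2-\sqrt2}4(\alpha_0-\alpha_1)<\alpha_1$, which is $\alpha_0/\alpha_1<5+2\sqrt2$. The inequality is strict, so it persists for small $\kappa>0$. This proves Theorem \ref{thm:slow}.

\end{document}
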